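# Validating a tail-index dimension reduction without the discarded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a response $Y$ is heavy-tailed given a $p$-dimensional covariate $X$, with Lipschitz tail-index $\gamma(X)$, and that $X$ has been replaced by a $d$-dimensional projection $B^\top X$. We show that the reduced sample alone reveals whether anything was lost. Under a second-order condition with parameter $\beta$, a sign test detects a mean conditional variance of $\gamma(X)$ given $B^\top X$ of order $n^{-\beta/(2\beta+1)}$, for $d\le4$ and every fixed $p$. This rate is minimax, and observing the discarded covariates improves it if and only if $p<4+2/\beta$. Under an isoperimetric condition, the guarantee is uniform in $p$ at the price of a factor $\ln^3 n$, which is sharp. We deduce a consistent estimator of the dimension of the central tail-index subspace. When the tail-index has nondegenerate interior maxima, the same statistic counts the missing directions.

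**Keywords—** Tail-index, dimension reduction, minimax testing, mixtures of Pareto distributions

## 1 Introduction

Consider a positive response $Y$ and a covariate $X$ with support $\mathcal X\subset\mathbb R^p$ such that
$$S(y,x):=\mathbb P(Y>y\mid X=x)=y^{-1/\gamma(x)}\mathcal L(y,x),\tag{1}$$
where $\mathcal L(\cdot,x)$ is slowly varying. Nonparametric estimates of $\gamma(\cdot)$ deteriorate quickly with $p$, so one tries to replace $X$ by a projection $B^\top X$. Gardes [7] and Aghbalou et al. [1] do so for the whole conditional tail, and Yoshida [19] fits a single-index model to $\gamma(\cdot)$. Assuming that $\mathcal L(y,x)$ converges uniformly to a positive limit, Gardes and Podgorny [8] showed that the tail-index of $Y$ given $B^\top X=z$ is
$$\xi_B(z)=\max\{\gamma(x):\ x\in\mathcal X,\ B^\top x=z\}.$$
They call $\mathrm{span}(B)$ a tail-index dimension reduction (TIDR) subspace if $\xi_B(B^\top X)=\gamma(X)$ almost surely. The smallest one is the central tail-index (CTI) subspace, which they estimate by minimizing a trimmed mean $\Psi(B)$ of $\xi_B(B^\top X)$.

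This criterion ranks subspaces. It does not say whether the winner is good enough, because its lowest possible value is a mean of the unknown $p$-variate function $\gamma(\cdot)$. Tests for the conditional tail-index, such as those of Yang [18] for homogeneity and of Peng et al. [13] for parametric models, relate the exceedances to the covariates whose effect is in question.

We ask whether a reduction can be validated *from the reduced sample $(B^\top X_i,Y_i)$ alone*. In mean regression this is impossible, since any distribution of $(B^\top X,Y)$ is compatible with the other covariates being irrelevant. For the tail-index it is possible. Discarding a relevant covariate turns the log-excesses into a mixture of exponential variables, and such a mixture is not exponential. Our main contribution is to determine how small a loss can be detected in this way, and exactly when the discarded covariates would have helped.

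Several ingredients are classical. Mixtures of exponentials have a decreasing failure rate (Proschan [14]), which can be tested by comparing normalized spacings (Proschan and Pyke [15]). Overdispersion is a standard diagnostic of neglected heterogeneity in duration models (Lancaster [12]). Ratios of top order statistics within blocks appear in Davydov et al. [6]. In Gaussian regression, a known noise level similarly yields a dimension-free testing rate (Baraud [3]), and $d=4$ is the critical dimension for difference-based variance estimation with a Lipschitz mean (Cai et al. [5]). Our lower bounds combine tail perturbations in the spirit of Hall and Welsh [9] with Ingster's method [10]. The difficulty specific to our setting is that the exponential model holds only in the limit, while raising the threshold exponentially suppresses the heterogeneity to be detected.

The framework is given in Section 2. The test and its optimality are presented in Section 3, and Section 4 deals with the dimension of the CTI subspace. The proofs are in Section 5 and in the Appendix.

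## 2 Residual variance of a reduction

### 2.1 Framework

We observe $n$ independent copies of $(X,Y)$. Constants $\beta>0$ and $\kappa\ge2$ are fixed, and $\|\cdot\|$ is the Euclidean norm.

- **(M)** The support $\mathcal X$ is compact and convex with non-empty interior, and (1) holds with $S(\cdot,x)$ continuous.
- **(C.1)** One has $1/\kappa\le\gamma\le\kappa$ and $|\gamma(x)-\gamma(x')|\le\kappa\|x-x'\|$ on $\mathcal X$.
- **(C.2)** For a measurable function $c(\cdot)$ with values in $[1/\kappa,\kappa]$,
$$|\mathcal L(y,x)/c(x)-1|\le\kappa\, y^{-\beta/\gamma(x)}\quad\text{for all } y\ge1,\ x\in\mathcal X.$$

Condition (C.2) adds a rate to the corresponding condition of [8]. The scale $c(\cdot)$ may depend on all the covariates and need not be continuous.

### 2.2 Preliminary result

The test rests on the following identity.

**Proposition 1.** *Let $A$ and $A'$ be independent with survival function $s\mapsto\int e^{-as}\lambda(da)$, where $\lambda$ is a probability on $(0,\infty)$. Then*
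$$\mathbb E\,\mathrm{sign}\{\max(A,A')-3\min(A,A')\}=H(\lambda):=\iint\frac{3(a-a')^2}{(a+3a')(3a+a')}\,\lambda(da)\lambda(da').$$

If $\lambda$ is carried by $[1/\kappa,\kappa]$, then $H(\lambda)$ is within constant factors of the variance of $\lambda$.

### 2.3 Main definitions

For $0\le d<p$, let $\mathcal B_d$ be the set of $p\times d$ matrices with orthonormal columns, and write $Z=B^\top X$. When $d=0$, only the responses are kept. A *fibre* is a set $\{x\in\mathcal X:B^\top x=z\}$. Under (M) and (C.1), $\mathrm{span}(B)$ is a TIDR subspace if and only if
$$|\gamma(x)-\gamma(x')|\le\kappa\|B^\top(x-x')\|\quad\text{for all }x,x'\in\mathcal X.\tag{2}$$
Indeed, if two interior points of a fibre have different tail-indices, small translations show that $\xi_B>\gamma$ with positive probability. Otherwise $\gamma=g(B^\top\cdot)$ in the interior, where $g$ is locally $\kappa$-Lipschitz on a convex set, and (2) follows by continuity. The CTI subspace $\mathcal S_0$ therefore exists: it is the orthogonal complement of $\{w:w^\top\nabla\gamma=0\text{ a.e.}\}$. Its dimension is denoted by $q$.

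As in [8], we trim the region where data are sparse. Let $\mathcal Z_B\subset\mathbb R^d$ be a known compact set.

**Definition 1.** *The residual variance of $B$ is*
$$R(B):=\mathbb E\left[\mathrm{Var}(\gamma(X)\mid Z)\,\mathbb 1\{Z\in\mathcal Z_B\}\right].$$

This is the smallest trimmed mean squared error with which a function of $Z$ can approximate $\gamma(X)$. For a cube $Q\subset\mathbb R^d$, let $\mathbb P_Q=\mathbb P(\cdot\mid Z\in Q)$, with $\mathbb P_Q=\mathbb P$ if $d=0$. Our conditions on the design do not involve $p$.

- **(H.1)** $\mathbb P(Z\in\mathcal Z_B)\ge1/\kappa$, and $Z$ has a density with values in $[1/\kappa,\kappa]$ within distance $1/\kappa$ of $\mathcal Z_B$.
- **(H.2)** For every cube $Q$ of side at most 1 and positive probability, every 1-Lipschitz function $\varphi$ and all $s<s'$,
$$\mathbb P_Q(s<\varphi(X)<s')\ge\kappa^{-1}(s'-s)\,\mathbb P_Q(\varphi(X)\le s)\,\mathbb P_Q(\varphi(X)\ge s').$$

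The inequality in (H.2) is isoperimetric. A log-concave distribution satisfies it with $\kappa$ a universal multiple of $(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$, see [4, 11]. A standard Gaussian distribution conditioned on a convex set satisfies it with a universal $\kappa$, see [2]. It is stable under multiplication of the density by a factor bounded above and below.

For instance, a standard Gaussian vector conditioned on $\|X\|\le2\sqrt p$, with $\mathcal Z_B$ the unit ball, satisfies (H.1) and (H.2) uniformly in $p$ and $B$. After increasing $\kappa$, both conditions also hold for all $B$ in the following fixed-dimensional setting.

- **(F)** The set $\mathcal X$ is fixed, $X$ has a density $f$ with values in $[1/\kappa,\kappa]$ on $\mathcal X$, and $\mathcal Z_B=B^\top\mathcal X_0$. Here $\mathcal X_0$ is a fixed compact convex set with non-empty interior, contained in the interior of $\mathcal X$.

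## 3 Testing a TIDR subspace

### 3.1 General procedure

Choose a block size $M\ge3$ and let $h=(2\kappa M/n)^{1/d}$. Let $Q_1,\dots,Q_K$ be the cubes of the grid $h\mathbb Z^d$ that meet $\mathcal Z_B$. Block $k$ consists of the first $M$ observations with $Z_i\in Q_k$. If $d=0$, set $h=0$ and use $K=\lfloor n/M\rfloor$ consecutive blocks. Let $Y_{k,1}>Y_{k,2}>Y_{k,3}$ be the three largest responses of block $k$.

**Definition 2.** *The sign statistic is*
$$\widehat\Delta_n(B):=\frac1K\sum_{k=1}^K\mathrm{sign}\left(\ln\frac{Y_{k,1}}{Y_{k,2}}-2\ln\frac{Y_{k,2}}{Y_{k,3}}\right),$$
*where a cube with fewer than $M$ observations contributes zero.*

It uses only the reduced sample and requires no estimate of $\gamma(\cdot)$ or $c(\cdot)$.

### 3.2 Main results

Let $r=\beta/(2\beta+1)$ and $r_d=[\max(2,d/2)+1/\beta]^{-1}$, so that $r_d=r$ for $d\le4$.

**Theorem 1.** *Assume (M), (C.1), (C.2), (H.1) and (H.2). Let $\delta\in(0,1)$, $1\le u\le n^{1-\delta}$, $\rho=(u/n)^{r_d}$ and $M=\lceil\rho^{-1/\beta}\rceil$. There are constants $C_1,C_2,n_0$, depending only on $(\beta,\kappa,d,\delta)$, such that for $n\ge n_0$ the following hold with probability at least $1-3e^{-u}$.*

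*i) If $\mathrm{span}(B)$ is a TIDR subspace, then $\widehat\Delta_n(B)\le C_1\rho$.*

*ii) If $\widehat\Delta_n(B)\le C_1\rho$, then $R(B)\le C_2\,\rho\ln^3n$.*

*iii) Under (F), the factor $\ln^3n$ can be removed from ii). The constants then also depend on $\mathcal X$ and $\mathcal X_0$.*

We say that $B$ is *accepted* when $\widehat\Delta_n(B)\le C_1\rho$.

To discuss optimality, take $\mathcal X=[0,1]^p$ and $\mathcal X_0=[1/4,3/4]^p$, and let $B$ select the first $d$ coordinates. Over all models satisfying (M), (C.1), (C.2) and (F), consider testing
$$\text{“}\mathrm{span}(B)\text{ is a TIDR subspace”}\quad\text{against}\quad R(B)\ge\rho .$$
Let $\rho_n^{\rm red}$ be the infimum of the $\rho$ for which some test based on the $(Z_i,Y_i)$ has maximal errors of the two kinds summing to at most $1/2$. Define $\rho_n^{\rm full}$ in the same way for tests based on the $(X_i,Y_i)$.

**Theorem 2.** *If $0\le d\le4$ and $d<p$, then*
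$$\rho_n^{\rm red}\asymp n^{-\beta/(2\beta+1)}\qquad\text{and}\qquad\rho_n^{\rm full}\asymp\min\left\{n^{-\beta/(2\beta+1)},\ n^{-4/(p+4+2/\beta)}\right\}.$$
*In particular, the discarded covariates improve the rate if and only if $p<4+2/\beta$. For every $d<p$,*
$$\max\left\{n^{-r},\ n^{-4/(d+4+2/\beta)}\right\}\lesssim\rho_n^{\rm red}\lesssim n^{-r_d}.$$

For example, take $\beta=1$, as for Fréchet tails. The sign test detects $R(B)$ of order $n^{-1/3}$, and as soon as $p\ge6$, no test using all the covariates has a better rate. The last statement shows that some restriction on $d$ is necessary.

The logarithm in Theorem 1 is also necessary.

**Proposition 2.** *Fix $d$ and let $\kappa$ be large enough. For all large $n$, there are two models with the same design satisfying (M), (C.1), (C.2), (H.1) and (H.2), one with $\gamma$ constant and one with $R(B)\gtrsim n^{-r}\ln^3n$, between which every test based on the reduced sample has errors summing to more than $1/2$.*

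## 4 Estimation of the dimension of the CTI subspace

### 4.1 Selection by validation

The rule proposed in [8] stops at the first $d\ge1$ for which one more direction does not lower $\min_B\Psi(B)$. Its population version is justified there by a strict monotonicity assumption, condition (A).

That assumption can fail. Take $\mathcal X=[-1,1]^p$ and $\gamma(x)=2-\prod_{j\le q}(1-x_j^2)$. If $d<q$, the kernel of $B^\top$ contains a nonzero vector supported on the first $q$ coordinates. Following this vector to the boundary shows that $\xi_B\equiv2$. The criterion is thus constant over all dimensions below $q$, and the population rule returns 1 for every $q\ge3$.

Theorem 1 allows each dimension to be judged separately. Fix $\bar d<p$. For $d\le\bar d$, let $\mathcal N_d\subset\mathcal B_d$ be an $n^{-2}$-net for the operator norm, with at most $(3n^2)^{pd}$ elements. Run the test on each element with $u=(3\bar d+1)p\ln n$. Let $\tilde q_n$ be the smallest $d$ for which some $\tilde B_n\in\mathcal N_d$ is accepted, with $\tilde q_n=\infty$ if there is none.

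For exact recovery, the trimming must not hide a direction.

- **(C.3)** If $d<q$ and $B\in\mathcal B_d$, then $\gamma$ is non-constant on some fibre meeting $\mathcal X_0$.

This holds in the example above. When $q<p$, it follows from the identifiability condition (C.3) of [8].

**Theorem 3.** *Assume (M), (C.1) and (C.2), together with (H.1) and (H.2) for all $B\in\mathcal B_d$, $d\le\bar d$. Suppose that $p\le n^{1-2\delta}$ and $\mathrm{diam}(\mathcal X)\le n$.*

*i) With probability $1-O(1/n)$, one has $\tilde q_n\le q$ whenever $q\le\bar d$, and*
$$R(\tilde B_n)\lesssim\left(\frac{p\ln n}{n}\right)^{r_{\tilde q_n}}\ln^3n\quad\text{whenever }\tilde q_n<\infty .$$

*ii) For a fixed model satisfying (F) and (C.3), $\mathbb P(\tilde q_n=q)\to1$ if $q\le\bar d$, and $\mathbb P(\tilde q_n=\infty)\to1$ if $q>\bar d$.*

The bound on $R(\tilde B_n)$ does not presuppose that a low-dimensional TIDR subspace exists.

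### 4.2 Counting the missing directions

The number of directions that must be added to $B$ to obtain a TIDR subspace is $m=\dim(\mathcal S_0+\mathrm{span}(B))-d$. Suppose that $m\ge1$ and complete $B$ into an orthonormal basis $[B,B']$ of $\mathcal S_0+\mathrm{span}(B)$. Then $\gamma(x)=G(B^\top x,B'^\top x)$ for a function $G$ on $\mathcal W=[B,B']^\top\mathcal X$.

- **(C.4)** The functions $f$ and $c$ are continuous, and $G$ is $C^2$ in the interior of $\mathcal W$. For each $z\in\mathcal Z_B$, the function $G(z,\cdot)$ has a unique maximizer $w(z)$, its Hessian there is nonsingular, and $(z,w(z))$ is interior to $\mathcal W$.

**Theorem 4.** *For a fixed model satisfying (M), (C.1), (C.2), (F) and (C.4), and $M=\lfloor n^\alpha\rfloor$ with $\alpha\in(0,1)$,*
$$\frac{16}{3}(\ln M)^2\,\widehat\Delta_n(B)\xrightarrow{\ \mathbb P\ }m .$$

With $d=0$, the dimension of the CTI subspace is thus consistently estimated *from the responses alone*. Yang [17] showed that the variance of a uniformly distributed Pareto exponent, given $Y>y$, decays like $(\ln y)^{-2}$, and studied this as an obstacle to tail-index regression. Here the constant in that decay is the object of interest. Reading a dimension from a Laplace integral is familiar from singular learning theory [16].

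## Conclusion

A tail-index reduction of dimension at most four can be validated from the reduced sample, with a detection boundary for the residual variance equal to the univariate Hall–Welsh rate. The exact rate for $d>4$ remains open. The constants $\beta$ and $\kappa$ are treated as known, and a rejection may also signal that (C.2) fails, for instance because a relevant variable is missing from $X$ itself. We have not studied finite sample behavior. The search in Theorem 3 is exhaustive, and the convergence in Theorem 4 should be expected to be slow.

## 5 Proofs

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the generic constant $C$, depend only on $(\beta,\kappa,d,\delta)$, and under (F) on $\mathcal X$ and $\mathcal X_0$. Both $n$ and $M$ are taken large enough.

### 5.1 Preliminary results

Fix a cube $Q$. Let $a(x)=1/\gamma(x)$ and $\bar c=\mathbb E_Q\,c(X)$, and let $\nu$ be the distribution of $a(X)$ under $c(X)\,d\mathbb P_Q/\bar c$. Set
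$$\Phi(t)=\int e^{-ta}\nu(da),\qquad\nu_t(da)=\frac{e^{-ta}\nu(da)}{\Phi(t)},\qquad b_t=\int e^{-\beta ta}\nu_t(da)\le e^{-\beta t/\kappa}.$$
Denote by $\bar a_t$ and $v_t$ the mean and variance of $\nu_t$. Then $H(\nu_t)\asymp v_t$ and $v_0\asymp\sigma_Q^2:=\mathrm{Var}_Q\,\gamma(X)$. With $\bar F(t)=\mathbb P_Q(\ln Y>t)$, condition (C.2) gives, for $t\ge0$,
$$|\bar F(t)-\bar c\,\Phi(t)|\le\kappa\bar c\,\Phi((1+\beta)t)=\kappa\bar c\,b_t\Phi(t).\tag{3}$$

The first lemma bounds the amount of heterogeneity that a high threshold can hide.

**Lemma 1.** *Under (C.1), (C.2) and (H.2), for $t\ge1$,*
$$v_0\lesssim t^3v_t\qquad\text{and}\qquad b_t\lesssim\Phi(t)^\beta+t^3e^{-\beta t/\kappa}v_t .$$

**Proof –** Let $\theta_0\le1/2$ be a small constant. Both bounds are immediate if $t^3v_t\ge\theta_0$, so suppose that $t^3v_t<\theta_0$. Write $\bar a=\bar a_t$, $I=[\bar a-1/t,\bar a+1/t]$, $w=\nu(I)$ and $D=e^{t\bar a}\Phi(t)$, so that $d\nu=De^{t(a-\bar a)}d\nu_t$. Chebyshev's inequality gives $\nu_t(I)\ge1/2$, whence $w/e\le D\le2ew$. Therefore
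$$\int_{a<\bar a+2/t}(a-\bar a)^2\,\nu(da)\le2e^3w\,v_t.\tag{4}$$
In particular, $(-\infty,\bar a-1/t)$ and $(\bar a+1/t,\bar a+2/t)$ have $\nu$-mass $O(wt^2v_t)$. Since $a(\cdot)$ is $\kappa^3$-Lipschitz and $c(\cdot)$ is bounded above and below, (H.2) gives
$$\nu\big((\bar a+1/t,\bar a+2/t)\big)\gtrsim t^{-1}w\;\nu\big([\bar a+2/t,\infty)\big).$$
Thus $\nu([\bar a+2/t,\infty))\lesssim t^3v_t$. Together with (4), this proves the first bound.

It also shows that $1-w\lesssim t^3v_t$, so $w\ge1/2$ if $\theta_0$ is small enough. Hence $e^{-t\bar a}=\Phi(t)/D\le2e\,\Phi(t)$. Splitting the integral defining $b_t$ at $\bar a-1/t$ gives $b_t\le e^{\beta}e^{-\beta t\bar a}+e^{-\beta t/\kappa}t^2v_t$, which proves the second bound. ■

Consider a block of $M$ independent draws from $\mathbb P_Q$. Let $\mu_Q$ be the expectation of its sign in Definition 2, and $\tau$ its third largest log-response. The variable $\bar F(\tau)$ has the Beta$(3,M-2)$ distribution. With $\mathcal G=\{M^{-2-\beta}\le\bar F(\tau)\le M^{-1/2}\}$, it follows that
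$$\mathbb E\bar F(\tau)^\beta\lesssim M^{-\beta},\qquad\mathbb E\bar F(\tau)^{-2}\le M^2,\qquad\mathbb P(\mathcal G^c)\lesssim M^{-3-3\beta}.\tag{5}$$
By (3), on $\mathcal G$ we have $\tau\asymp\ln M$ and $\Phi(\tau)\asymp\bar F(\tau)$. Let $\omega_Q$ be the oscillation of $\gamma$ on $\{x\in\mathcal X:B^\top x\in Q\}$.

**Lemma 2.** *Under (M), (C.1), (C.2) and (H.2), uniformly as $M\to\infty$,*
$$\mu_Q=(1+o(1))\,\mathbb E[H(\nu_\tau)\mathbb 1_{\mathcal G}]+O(M^{-\beta}).\tag{6}$$
*Consequently, $\sigma_Q^2\lesssim(\mu_Q+CM^{-\beta})\ln^3M$. If $\omega_Q\ln M\le1$, then $\sigma_Q^2\lesssim\mu_Q+CM^{-\beta}$ and $|\mu_Q|\lesssim\sigma_Q^2+M^{-\beta}$.*

**Proof –** Given $\tau=t$, the two log-excesses $A,A'$ over $t$, listed in the order of their indices, are independent with survival function $\bar F(t+\cdot)/\bar F(t)$. The sign of the block is that of $\max(A,A')-3\min(A,A')$, so its conditional mean is $4\mathbb P(A>3A')-1$.

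Since $\Phi$ is decreasing, (3) gives on $\mathcal G$
$$\sup_{s\ge0}\left|\frac{\bar F(t+s)}{\bar F(t)}-\int e^{-as}\nu_t(da)\right|\lesssim b_t.\tag{7}$$
Replace the distribution of $A$, and then that of $A'$, by this exponential mixture. Each step changes $\mathbb P(A>3A')$ by $O(b_t)$. By Proposition 1 and Lemma 1, the conditional mean is therefore
$$H(\nu_t)+O(b_t)=(1+o(1))H(\nu_t)+O(\bar F(t)^\beta).$$
Now (5) yields (6).

On $\mathcal G$, Lemma 1 gives $v_\tau\gtrsim v_0/\ln^3M$. If $\omega_Q\ln M\le1$, then $d\nu_\tau/d\nu\asymp1$ on $\mathcal G$, so that $v_\tau\asymp v_0$. The remaining statements follow. ■

**Lemma 3.** *Assume (H.1) and $n^{\delta'}\le M\le n^{1-\delta'}$ for a fixed $\delta'>0$. Then $K\asymp n/M$ and $R(B)\lesssim K^{-1}\sum_k\sigma_{Q_k}^2$. For $u\ge1$, with probability at least $1-3e^{-u}$,*
$$\Big|\widehat\Delta_n(B)-\frac1K\sum_k\mu_{Q_k}\Big|\le\sqrt{2u/K}+u/K.$$

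**Proof –** For $d=0$, only Hoeffding's inequality is needed. For $d\ge1$, (H.1) gives $2M/n\le\mathbb P(Z\in Q_k)\le2\kappa^2M/n$. These probabilities sum to a number in $[1/\kappa,1]$, so $K\asymp n/M$. Moreover, $R(B)\le\sum_k\mathbb P(Z\in Q_k)\sigma_{Q_k}^2$.

The total count in $j$ given cubes is binomial with mean at least $2jM$. By Chernoff's bound, the probability that some $j$ cubes all have fewer than $M$ observations is at most $K^je^{-jM/4}\le e^{-j}$. Taking $j=\lceil u\rceil$, at most $u$ blocks are incomplete with probability at least $1-e^{-u}$.

Given the cube of each observation, the signs are independent, with mean $\mu_{Q_k}$ for a complete block. Hoeffding's inequality concludes the proof. ■

Let $\omega(B)$ be the largest oscillation of $\gamma$ on a fibre above $\mathcal Z_B$.

**Lemma 4.** *Under (M), (C.1) and (F), $R(B)\gtrsim\omega(B)^{p+2}$. For a cube $Q$ of small side $h$ meeting $\mathcal Z_B$, one has $\omega_Q\le\omega(B)+Ch$.*

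**Proof –** Let $x,x'$ attain $\omega=\omega(B)>0$. Let $U\subset\mathcal X_0$ be a fixed ball and $\theta=\omega/(4\kappa\,\mathrm{diam}\,\mathcal X)$. The balls $(1-\theta)x+\theta U$ and $(1-\theta)x'+\theta U$ lie in $\mathcal X$ and project into $\mathcal Z_B$. They differ by a translation along the fibres, and the values of $\gamma$ at corresponding points differ by at least $\omega/2$. Any function of $B^\top x$ thus has squared errors at such a pair summing to at least $\omega^2/8$. Integration gives the first claim.

For the second, take $x\in\mathcal X$ and $x_0\in\mathcal X_0$, both projecting into $Q$. Set $\theta=\sqrt d\,h/\mathrm{dist}(\mathcal X_0,\partial\mathcal X)$. The point $x_1=x_0+\theta^{-1}(1-\theta)BB^\top(x_0-x)$ belongs to $\mathcal X$. Hence $(1-\theta)x+\theta x_1$ lies in the fibre of $x_0$, at distance $O(h)$ from $x$. ■

The last lemma constructs null models for the lower bounds. Let $P$ be a distribution on $[0,\infty)$ whose survival function is $\bar F(t)=\int e^{-at}\lambda(da)$ for $t\ge t_0$, where $\lambda$ is a finite measure with compact support in $(0,\infty)$. Define $\bar a_t$ and $v_t$ from $\lambda$ as above. For $t_*\ge t_0$, let $\bar a=\bar a_{t_*}$ and $c^\circ=\bar F(t_*)e^{\bar at_*}$. *Freezing $P$ at $t_*$* gives the distribution $P^\circ$ with survival function $\bar F(t)$ up to $t_*$ and $c^\circ e^{-\bar at}$ afterwards.

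**Lemma 5.** *For $t_0\le t\le t_*$,*
$$\ln\frac{\bar F(t)}{c^\circ e^{-\bar at}}=\int_t^{t_*}(s-t)v_s\,ds.$$
*If $\lambda$ is carried by $[3\bar a/4,\infty)$, then $\chi^2(P,P^\circ)\le16\,\bar F(t_*)\,v_{t_*}^2/\bar a^4$.*

**Proof –** The identity is Taylor's formula, since $(\ln\bar F)'=-\bar a_t$ and $(\ln\bar F)''=v_t$. Let $\eta,\eta'$ be independent copies of $a/\bar a-1$ under the tilted measure at $t_*$, and let $g(x)=1/(1+x)$. Integrating products of exponential densities gives
$$\chi^2(P,P^\circ)=\bar F(t_*)\,\mathbb E[\eta\eta'g(\eta+\eta')].$$
As $\eta$ and $\eta'$ are centered, $g(\eta+\eta')$ may be replaced by $g(\eta+\eta')-g(\eta)-g(\eta')+g(0)$. This is at most $16|\eta\eta'|$ in absolute value, because $|g''|\le16$ on $[-1/2,\infty)$. ■

### 5.2 Proofs of main results

**Proof of Proposition 1 –** Given the rates $a$ and $a'$, the probability that $\max(A,A')>3\min(A,A')$ is
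$$\frac{a'}{a'+3a}+\frac{a}{a+3a'}=\frac12+\frac{3(a-a')^2}{2(a+3a')(3a+a')}.$$
It remains to integrate with respect to $\lambda\otimes\lambda$. ■

**Proof of Theorem 1 –** We have $M^{-\beta}\le\rho$ and $K\asymp u\rho^{-\max(2,d/2)}$. Hence $u/K\lesssim\rho^2$ and $h^2\lesssim\rho$. We work on the event of Lemma 3, on which
$$\widehat\Delta_n(B)=K^{-1}\sum_k\mu_{Q_k}+O(\rho).$$
We prove i) under a condition weaker than (2):
$$|\gamma(x)-\gamma(x')|\le\kappa\|B^\top(x-x')\|+\kappa/n\quad\text{for all }x,x'\in\mathcal X.\tag{8}$$
It implies $\omega_{Q_k}\lesssim\sqrt\rho$, so that $|\mu_{Q_k}|\lesssim\rho$ by Lemma 2. This proves i).

Averaging the general bound of Lemma 2 over the cubes gives $R(B)\lesssim(\widehat\Delta_n(B)+C\rho)\ln^3n$, which proves ii).

Under (F), if $B$ is accepted, then ii) and Lemma 4 bound all the $\omega_{Q_k}$ by a negative power of $n$. The bound of Lemma 2 without logarithm then applies to every cube, which proves iii). ■

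**Proof of Theorem 2 –** Theorem 1 with $u=3$ gives $\rho_n^{\rm full}\le\rho_n^{\rm red}\lesssim n^{-r_d}$. The other upper bound on $\rho_n^{\rm full}$ is proved in the Appendix. For the lower bounds, $X$ is uniform and we specify the conditional distribution of $T=\ln Y\ge0$.

*A family of distributions.* For small $\epsilon>0$, define $t_1$ by $e^{-\beta t_1}=3\epsilon/\beta$, and let $t_*=2t_1$. For $|\theta|\le\epsilon$, let $P_\theta$ have hazard rate 1 on $[0,t_1]$ and
$$a_\theta=1+\theta+\theta\tanh(\theta t_1)$$
afterwards. Put $c=e^{(a_\theta-1)t_1}=1+o(1)$. The ratio of the survival function to $ce^{-a_\theta t}$ equals 1 beyond $t_1$. Before $t_1$, it differs from 1 by at most
$$3\epsilon(t_1-t)\le(3\epsilon/\beta)e^{\beta(t_1-t)}=e^{-\beta t}\le2e^{-\beta a_\theta t}.$$
Also, $da_\theta/d\theta=1+o(1)$. Hence any $3/2$-Lipschitz function $\theta(\cdot)$ bounded by $\epsilon$ defines an admissible model $T\mid X=x\sim P_{\theta(x)}$, for which
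$$R(B)\asymp\mathbb E[\mathrm{Var}(\theta(X)\mid Z)\mathbb 1\{Z\in\mathcal Z_B\}].$$

Let $P_\theta^\circ$ be obtained by freezing $(P_\theta+P_{-\theta})/2$ at $t_*$. At that level the two components have weights proportional to $e^{\mp\theta t_1}$, so their mean hazard rate is exactly 1. Moreover, $v_t\le\epsilon^2$. By Lemma 5, for $t_1\le t\le t_*$, the ratio of the survival function to $c^\circ e^{-t}$ differs from 1 by at most $\epsilon^2(t_*-t)^2\le e^{-\beta t}$. This ratio is constant on $[0,t_1]$, and $c^\circ=1+o(1)$. So $P_\theta^\circ$ satisfies (C.2) with tail-index 1, and so does any mixture of such distributions.

For $0\le\phi\le\epsilon$, let $\tilde P_\phi$ and $\tilde P_\phi^\circ$ be the averages of $P_{s\phi}$ and $P_{s\phi}^\circ$ over $s$ uniform on $[-1,1]$. Direct integration gives
$$\chi^2(P_\theta,P_{\theta'})=e^{-t_1}\frac{(a_\theta-a_{\theta'})^2}{a_{\theta'}(2a_\theta-a_{\theta'})}.$$
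By Lemma 5 and the joint convexity of $\chi^2$,
$$\chi^2(P_\theta,\tilde P_\phi)\lesssim\epsilon^{2+1/\beta}\qquad\text{and}\qquad\chi^2(\tilde P_\phi,\tilde P_\phi^\circ)\lesssim\epsilon^{4+2/\beta}.\tag{9}$$

*Reduced sample.* Take $\theta(x)=\epsilon(2x_p-1)$, so that $R(B)\asymp\epsilon^2$. Then $T$ is independent of $Z$ with distribution $\tilde P_\epsilon$. Compare this with the null model in which $T\sim\tilde P_\epsilon^\circ$ is independent of $X$. The $\chi^2$ divergence between the reduced samples is at most $\exp(Cn\epsilon^{4+2/\beta})-1$. When $\epsilon^2$ is a small multiple of $n^{-r}$, their total variation distance is below $1/2$. Hence $\rho_n^{\rm red}\gtrsim n^{-r}$.

*Random bumps.* Let $1/\epsilon$ be an integer and split $[0,1]^\ell$ into cells $D$ of side $\epsilon$. On $D$, let $\phi(x)$ be the distance to the boundary of $D$, and let $\theta_s(x)=s_D\phi(x)$. The $s_D$ are independent and uniform on $[-1,1]$. Each $\theta_s$ is 1-Lipschitz.

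Let $\Pi_s$ be the distribution of $(x,T)$ with $x$ uniform and $T\mid x\sim P_{\theta_s(x)}$. Define $\Pi$ likewise with $T\mid x\sim\tilde P_{\phi(x)}$, and put $g_s=d\Pi_s/d\Pi$. For an independent copy $s'$ of $s$, the variables
$$\Gamma_D=\int_{x\in D}(g_s-1)(g_{s'}-1)\,d\Pi$$
are independent and centered. By (9), $|\Gamma_D|\lesssim\epsilon^{\ell+2+1/\beta}$. Hoeffding's lemma gives
$$1+\chi^2\big(\mathbb E_s\Pi_s^{\otimes n},\Pi^{\otimes n}\big)=\mathbb E\Big(1+\sum_D\Gamma_D\Big)^n\le\prod_D\mathbb E\,e^{n\Gamma_D}\le\exp\big(Cn^2\epsilon^{\ell+4+2/\beta}\big).\tag{10}$$

*Full sample.* Take $\ell=p$. By scaling, the variation of $\theta_s$ along the fibres inside a cell $D$ above $\mathcal Z_B$ contributes at least a constant times $s_D^2\epsilon^{p+2}$ to $R(B)$. Thus $R(B)\gtrsim\epsilon^2$ with prior probability tending to 1. The model $T\mid X=x\sim\tilde P_{\phi(x)}^\circ$ has $\gamma\equiv1$, so it belongs to the null. By (9) and (10), its $n$-fold product is close in total variation to $\mathbb E_s\Pi_s^{\otimes n}$ when both $n\epsilon^{4+2/\beta}$ and $n^2\epsilon^{p+4+2/\beta}$ are small. This gives the lower bound on $\rho_n^{\rm full}$.

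*Dependence on $d$.* Take $\ell=d\ge1$. The functions $\theta_s(z)$ now define null models. The alternative $\theta(x)=\phi(z)(2x_p-1)$ has $R(B)\asymp\epsilon^2$, and under it $(Z,T)$ has exactly the distribution $\Pi$. So (10) gives $\rho_n^{\rm red}\gtrsim n^{-4/(d+4+2/\beta)}$. For $d=0$, this bound is weaker than $n^{-r}$. ■

**Proof of Proposition 2 –** Let $\rho=c_0n^{-r}$, $e^{-\beta t_*}=\Lambda\rho$, $\eta=\rho t_*^3$ and $L=\ln(1/\eta)$, where the constants $\Lambda$ and $c_0$ are chosen below. Take $X=(Z,V)$, with $Z$ uniform on $[0,1]^d$ and $V$ independent of $Z$ with density proportional to $e^{-v}$ on $[0,L+1]$. Let $\mathcal Z_B=[1/4,3/4]^d$. Under each $\mathbb P_Q$, the covariate is log-concave with bounded variance. Hence (H.1) and (H.2) hold for large $\kappa$.

Let $T$ given $X$ be exponential with rate $1+(V-L)_+$. Then $\nu$ has an atom of mass $1-O(\eta)$ at 1 and a density of order $\eta$ on $(1,2)$. Therefore
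$$R(B)\asymp\eta\asymp n^{-r}\ln^3n\qquad\text{and}\qquad v_t\le\int(a-1)^2\nu_t(da)\lesssim\eta(1+t)^{-3}.$$
For the null model, freeze the marginal distribution of $T$ at $t_*$ and make $T$ independent of $X$. Here $\bar a=1+O(\eta)$ and $c^\circ=1+o(1)$. Since $t_*\le(1+t)(1+t_*-t)$ on $[0,t_*]$, the logarithm in Lemma 5 is at most
$$C\eta\,\frac{(t_*-t)^2}{(1+t)^3}\le C\rho(1+t_*-t)^5\le\frac{C'}{\Lambda}e^{-\beta t}.$$
So (C.2) holds if $\Lambda$ is large. By Lemma 5, the $\chi^2$ divergence for one reduced observation is $O(e^{-t_*}\rho^2)=O(\Lambda^{1/\beta}c_0^{1/r}/n)$. It suffices to take $c_0$ small. ■

**Proof of Theorem 3 –** For large $n$, we have $u\le n^{1-\delta}$. By a union bound, the conclusions of Theorem 1 hold on all the nets with probability at least $1-3(\bar d+1)/n$. This gives the bound on $R(\tilde B_n)$. If $q\le\bar d$, an element of $\mathcal N_q$ within $n^{-2}$ of an orthonormal basis of $\mathcal S_0$ satisfies (8), so it is accepted. This proves i).

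For ii), it is enough to show that $\inf_{\mathcal B_d}R>0$ for each $d<q$. Given $B\in\mathcal B_d$, condition (C.3) provides $x_0\in\mathcal X_0$ and $x$ in the same fibre with $\gamma(x)\ne\gamma(x_0)$. Moving $x$ slightly towards $x_0$, we may take $x$ interior to $\mathcal X$. For $B_1$ close to $B$, the point $x-B_1B_1^\top(x-x_0)$ is close to $x$ and lies in the $B_1$-fibre of $x_0$. Thus $\omega(\cdot)$ is bounded away from zero near $B$, and hence on the compact set $\mathcal B_d$. Lemma 4 concludes the proof. ■

**Proof of Theorem 4 –** By Lemma 3 with $u=\ln n$, it suffices to show that $\mu_{Q_k}\ln^2M\to3m/16$ uniformly in $k$.

By compactness and the implicit function theorem, the properties of the maximizer in (C.4) extend to a compact neighborhood of $\mathcal Z_B$. On it, $a_*(z)=1/\xi_B(z)$ is continuously differentiable. Let $\pi(z,w)$ be the integral of $cf$ over $\{x\in\mathcal X:B^\top x=z,\ B'^\top x=w\}$. This function is bounded, and it is continuous and positive in the interior of $\mathcal W$.

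Write $E(z,w)=1/G(z,w)-a_*(z)$. Laplace's method gives, for $j=0,\dots,3$ and uniformly in $z$,
$$\int E(z,w)^je^{-tE(z,w)}\pi(z,w)\,dw=(1+o(1))\,A(z)\,\Gamma(j+m/2)\,t^{-j-m/2},$$
where $A(\cdot)$ is continuous and positive. Consider the distribution proportional to $c(X)e^{-ta(X)}d\mathbb P_{Q_k}$. Under it, the first three moments of $t(a(X)-a_*(Z))$ converge to those of a Gamma$(m/2)$ variable.

For $t\asymp\ln M$, the function $ta_*$ varies by $O(th)=o(1)$ on $Q_k$. Let $a_k$ be a value of $a_*$ on $Q_k$. Then, uniformly, $t^2v_t\to m/2$, $-\ln\bar F(t)\sim a_kt$ and $\int|a-a_k|^3d\nu_t=O(t^{-3})$. Consequently,
$$H(\nu_t)=\frac{3v_t}{8a_k^2}+O(t^{-3})=(1+o(1))\frac{3m}{16\ln^2\bar F(t)}.$$
The ratio $\ln M/|\ln\bar F(\tau)|$ has a distribution that does not depend on $k$. It tends to 1 in probability and is at most 2 on $\mathcal G$. The result follows from (6). ■

## Appendix – Upper bound for the full sample in Theorem 2

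Let $d\le4$ and $d<p<4+2/\beta$. Set
$$\epsilon=1/\lceil n^{2/(p+4+2/\beta)}\rceil,\qquad M=\lceil\epsilon^{-1/\beta}\rceil,\qquad J=\lfloor n\epsilon^d/(2\kappa M)\rfloor\asymp\epsilon^{d-2-p/2}.$$
Since $d\le4$ and $d<p$, we have $J\to\infty$. We must detect $R(B)\ge C\epsilon^2$.

We reject if either the test of Theorem 1, with $u=5$, or the test constructed below rejects. By Theorem 1, only alternatives with $R(B)\lesssim n^{-r}$ remain to be treated.

*The statistic.* Use the $K\asymp\epsilon^{-d}$ cubes $Q$ of the grid $\epsilon\mathbb Z^d$ that meet $\mathcal Z_B$, with $K=1$ if $d=0$. By Lemma 4, $\max_Q\omega_Q\ln n\to0$ uniformly over the null and the remaining alternatives. By Chernoff's bound, every cube contains at least $JM$ observations with probability tending to 1. On this event we condition on the cube of each observation, and form $J$ independent blocks of size $M$ in each cube.

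In block $i$, list the two observations with the largest responses in the order of their indices. Let $X_i^*$ be the covariate of the first. Let $\zeta_i=1$ if its response is the larger of the two, and $\zeta_i=-1$ otherwise. Split $[0,1]^p$ into cells $D$ of side $\epsilon$ and set
$$U=\sum_{i\ne j}\zeta_i\zeta_j\,\mathbb 1\{X_i^*\text{ and }X_j^*\text{ lie in the same cell}\}.$$
For a cell $D$ above $Q$ and a block of $Q$, let $\pi_D=\mathbb P(X^*\in D)$ and $m_D=\mathbb E[\zeta\mathbb 1\{X^*\in D\}]$. The moment formulas for $U$-statistics give
$$\mathbb EU=J(J-1)\sum_Dm_D^2,\qquad\mathrm{Var}\,U\le2J^2\sum_D\pi_D^2+4J^3\sum_D\pi_Dm_D^2.\tag{11}$$

*The cell means.* Given $\tau=t$, the density of $X^*$ with respect to $\mathbb P_Q$ is $S(e^t,x)/\bar F(t)$. On $\mathcal G$, it equals $(1+o(1))c(x)/\bar c$ uniformly. Off $\mathcal G$, it is at most $1/\bar F(\tau)$, and $\mathbb E[\mathbb 1_{\mathcal G^c}/\bar F(\tau)]\lesssim M^{-\beta}\le\epsilon$ by (5) and the Cauchy–Schwarz inequality.

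On $\mathcal G$, both $b_t$ and $e^{-\beta a(x)t}$ are $O(\bar F(t)^\beta)$, and $d\nu_t/d\nu=1+o(1)$. Hence (C.2) and (7) give
$$\begin{aligned}\mathbb E[\zeta\mid X^*=x,\tau=t]&=\int\frac{a'-a(x)}{a'+a(x)}\,\nu_t(da')+O(\bar F(t)^\beta)\\&=\frac{\bar a_0-a(x)}{2\bar a_0}+o\big(|a(x)-\bar a_0|+\sigma_Q\big)+O(\bar F(t)^\beta).\end{aligned}$$
Let $a_D$ be the value of $a(\cdot)$ at the center of $D$, and $w_D=\mathbb E_Q[c(X)\mathbb 1_D(X)]/\bar c\asymp\epsilon^{p-d}$. Integrating in $x$ and $t$, we obtain $\pi_D\lesssim\epsilon^{p-d}$ and
$$m_D=w_D\left[\frac{\bar a_0-a_D}{2\bar a_0}+o\big(|a_D-\bar a_0|+\sigma_Q\big)+O(\epsilon)\right].$$
Over the cells above $Q$, we have $\sum w_D=1$ and $\big(\sum w_D(a_D-\bar a_0)^2\big)^{1/2}=\sqrt{v_0}+O(\epsilon)$. Minkowski's inequality then gives
$$C^{-1}\sigma_Q^2-C\epsilon^2\le\epsilon^{d-p}\sum_{D\text{ above }Q}m_D^2\le C(\sigma_Q^2+\epsilon^2).$$

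*The errors.* We have $J^2K\epsilon^{p-d}\asymp\epsilon^{-4}$, $J\epsilon^{p-d}\lesssim\epsilon^{-2}$ and $R(B)\lesssim K^{-1}\sum_Q\sigma_Q^2$. With $V=\epsilon^2U$, (11) therefore yields
$$\mathbb EV\ge C^{-1}\epsilon^{-2}R(B)-C\qquad\text{and}\qquad\mathrm{Var}\,V\lesssim1+\mathbb EV.$$
Under the null, $\sigma_Q\lesssim\epsilon$, so $\mathbb EV\lesssim1$. Reject when $V$ exceeds a large constant. By Chebyshev's inequality, both errors are at most $1/10$ once $R(B)/\epsilon^2$ exceeds a sufficiently large constant. Hence $\rho_n^{\rm full}\lesssim\epsilon^2\asymp n^{-4/(p+4+2/\beta)}$. ■
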